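\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,natbib,geometry}
\newcommand{\prob}{{\mathbf P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\nt}{\tilde n}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Exact Noise Conditions for Identifying Causal Graphs\\ on Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear models with real variables, non-Gaussian noise identifies the causal graph. We find the corresponding condition for additive noise models on finite alphabets, with arbitrary functions and any number of variables. For odd prime moduli and positive, non-uniform noise, the graph is identifiable if for each noise law $n$ and each $h\neq0$ the ratio $n(y+h)/n(y)$ takes at least three values. Every law that fails this test is the noise of a reversible model. We prove a similar equivalence for noise with a unique mode and any common modulus $r\geq3$. Neither faithfulness nor knowledge of the cyclic order of the categories is needed. For arbitrary finite abelian groups and arbitrary sets of noise laws, we show that if identifiability fails at all, it fails for three variables. This completely solves the case of symmetric categorical noise, where the only obstruction involves a binary variable. Finally, for compact identifying sets of such positive noise laws, graphs of bounded in-degree can be learned in polynomial time from logarithmically many samples.
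\end{abstract}

\section{Introduction}
Conditional independences determine a causal graph at best up to Markov equivalence. Additive noise models (ANMs) can determine more. \citet{Shimizu} showed that a linear model is identifiable as soon as its noise is non-Gaussian. This hypothesis concerns each noise variable separately and holds for all graphs and coefficients at once. For smooth nonlinear functions, the exceptions were studied by \citet{Hoyer}, \citet{Zhang} and \citet{Peters14}.

\citet{PJS} introduced ANMs with values in $\Z/r\Z$ for periodic and categorical data. They showed that a model $Y=f(X)+N$ with positive, non-uniform laws and non-constant $f$ can be reversed only if its parameters satisfy an additional equation. They conjectured that non-uniformity alone excludes reversal, and they left identifiability for more than two variables open.

Later work treats parts of this problem. \citet{Suzuki} give a necessary and sufficient condition for two variables with the same prime power modulus and an injective function. \citet{Figueiredo} prove generic identifiability in a larger bivariate class. Linear models are related to independent component analysis over prime fields \citep{Yeredor} and to the Darmois--Skitovich theorem on finite groups \citep{Mazur}. \citet{Peters11} derive multivariate from bivariate identifiability, but their hypothesis is imposed on conditional laws of the parents. These depend on all the functions in the model, and can be uniform although no noise variable is. For binary variables, \citet{Inazumi} state that non-uniform noise always suffices. We will see that this statement has an exception.

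Here we ask which noise laws make the whole graph identifiable \emph{whatever the functions are}. For odd prime moduli and positive noise, the answer is that no likelihood ratio between the noise and one of its translates may be two-valued or constant. The excluded laws lie on finitely many curves, the simplest being the truncated geometric laws. They play the role that the Gaussian plays in linear models. For a common composite modulus there is one further obstruction, which comes from subgroups. Binary variables and mixed composite moduli allow a third one, which is invisible with two variables. Nothing new happens beyond three variables.

The proofs have two parts. First we take a variable that comes last in a competing model, and follow its posterior while the other variables are revealed in the true order. This reduces the problem to a single Bayesian update. Then we analyze this update by raising all probabilities to a generic power and comparing ranks.

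Section 2 defines the models. Section 3 contains the counterexamples and the identifiability results, Section 4 the finite sample method, and Section 5 the remaining questions. All proofs are in the appendix.

\section{Additive Noise Models for Several Discrete Variables}
\subsection{Models}
Let $X_1,\ldots,X_d$ take values in finite alphabets with at least two elements. An ANM consists of an ordering of the variables, an abelian group structure on each alphabet, and equations
$$
X_i=f_i(\text{predecessors of }X_i)+N_i
$$
with independent noise variables $N_i\sim n_i$. Equivalently, $\prob(x)=\prod_i n_i(x_i-f_i(x))$. The group structures are part of the model, so a competing model may arrange the categories in a different cyclic order. We call $X_i$ a \emph{source} if $f_i$ is constant, and we call the law $n_i(\,\cdot-f_i(x))$ the \emph{kernel} of $X_i$ at $x$. The graph has an arrow $j\to i$ if this kernel depends on $x_j$.

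Two ANMs for the same distribution \emph{agree} if each variable has the same kernel in both, at every $x$ with $\prob(x)>0$. If the noise laws are positive, that is, have no zeros, then models that agree have the same graph and the same interventional distributions.

\begin{definition}
Let $\cN$ be a set of laws, each on some finite abelian group. An \emph{$\cN$-model} is an ANM in which every variable other than a source takes its group and noise law from $\cN$. The set $\cN$ is \emph{identifying} if every $\cN$-model without uniform noise variables agrees with all $\cN$-models that have the same distribution.
\end{definition}
The number of variables, the functions and the non-uniform laws of the sources are arbitrary. Uniform laws must be excluded, since $Y=X+N$ is reversible for every $N$ if $X$ is uniform.

\subsection{Noise Laws}
\begin{definition}
A law $n$ on $G$ is \emph{admissible} if it has a unique mode and is not a point mass, or if $|G|$ is prime and $n$ is positive and non-uniform. It is \emph{exceptional} if $|G|\geq3$ and one of the following holds.
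\begin{itemize}
\item[(E1)] For some $h\neq0$, the ratio $n(y+h)/n(y)$ takes at most two values in $[0,\infty]$. Ratios $0/0$ are ignored.
\item[(E2)] There are a subgroup $0\neq G_0\neq G$ and a function $n_0$ on $G_0$ such that every coset of $G_0$ contains a point $\sigma$ for which $n(\sigma+\cdot)$ is a multiple, possibly zero, of $n_0$ on $G_0$.
\end{itemize}
\end{definition}
A unique mode is also assumed in the regression method of \citet{PJS}. Condition (E2) is close to the ``balance'' condition that \citet{Suzuki} impose on the law of the cause.

\section{Identifiability}
\subsection{Non-Identifiable Cases}
\begin{example}\label{ex:geo}\rm
Let $r,\tilde r\geq3$ and $a^r=b^{\tilde r}=\lambda>1$. For $0\leq x<r$ and $0\leq y<\tilde r$, give the point $(x,y)$ the weight $a^xb^y$, except that $(0,0)$ has weight $\lambda$. Then
$$
Y=1_{\{X=0\}}+N \pmod{\tilde r},\qquad X=1_{\{Y=0\}}+\tilde N \pmod r
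$$
are both ANMs, with $n(y)\propto b^y$ and $\nt(x)\propto a^x$. None of the four variables is uniform. So the conjecture of \citet{PJS} fails for all moduli $r,\tilde r\geq 3$, even for positive distributions.
\end{example}

\begin{example}\label{ex:bin}\rm
Modulo $2$, let $X=N_1$, $Y=X+N_2$ and $Z=XY+N_3$, where the noise variables equal $1$ with probabilities $\frac13,\frac13,\frac15$. Then
$$
\prob(x,0,z)=\tfrac59\,n_3(x)\,n_3(z),\qquad \prob(x,1,z)=\tfrac29\,n_3(x+z).
$$
This is symmetric in $x$ and $z$, so all three arrows can be reversed. In particular, the source $X$ satisfies the criterion for a sink in Theorem 1 of \citet{Inazumi}.
\end{example}

\subsection{Three Variables Suffice}
In Example \ref{ex:bin}, the posterior of $X$ given $Y$ is either $n_3$ or uniform. The following notion covers both examples.

\begin{definition}\label{def:rev}
Let $n$ be a law on $G$ and $\nt$ a law on $H$. The pair $(n,\nt)$ is \emph{reversing} if there are a non-uniform law $c$ on $H$ and a function $f:H\to G$ with the following property. If $X\sim c$ and $N\sim n$ are independent and $Y=f(X)+N$, then $X$ and $Y$ are dependent, and every posterior $\prob(X=\cdot\mid Y=y)$ is a translate of $\nt$ or uniform on $H$. The pair is \emph{resonant} if this is possible with at least one uniform posterior.
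\end{definition}

\begin{theorem}\label{thm:three}
For any set $\cN$ of laws on finite abelian groups, the following are equivalent.
\begin{itemize}
\item[(i)] $\cN$ is identifying.
\item[(ii)] $\cN$ is identifying for models with three variables.
\item[(iii)] No pair $(n,\nt)\in\cN\times\cN$ is reversing.
\end{itemize}
\end{theorem}
The remaining results make condition (iii) explicit.

\subsection{Prime Moduli}
\begin{theorem}\label{thm:prime}
Consider an ANM whose alphabets have odd prime sizes, not necessarily equal, and whose noise laws are positive and non-uniform. Assume that for every variable $X_i$ other than a source,
\begin{equation}\label{eq:three}
y\mapsto \frac{n_i(y+h)}{n_i(y)}\quad\text{takes at least three values for every }h\neq0.
\end{equation}
Then every ANM with the same distribution agrees with it.

Conversely, let $n$ be a positive, non-uniform law modulo an odd prime that violates \eqref{eq:three}. Then there are dependent, non-uniform variables $X,Y$ that satisfy an ANM with noise law $n$ in both directions.
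\end{theorem}
Nothing is assumed about the competing model. We can also say how large the set of reversible distributions is. The bound of \citet{PJS} gives codimension at least one. For prime moduli, the non-trivial part has dimension at most one.

\begin{cor}\label{cor:curves}
Let $p,q$ be primes. The positive distributions on $\Z/p\Z\times\Z/q\Z$ that are dependent, have a non-uniform marginal and admit an ANM in both directions lie on finitely many curves of the form $\prob\propto \prob_0^{\,\beta}$, $\beta\in\mathbb R$.
\end{cor}
Example \ref{ex:geo} provides such a curve whenever $p,q\geq3$.

\subsection{A Common Modulus}
\begin{theorem}\label{thm:common}
Let $r\geq3$, and let $\cN$ be a set of admissible laws on groups of order $r$. Then $\cN$ is identifying if and only if it contains no exceptional law. In that case, an $\cN$-model whose noise laws all have a unique mode agrees with every ANM that has the same distribution.
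\end{theorem}
The noise may have zeros here. Admissibility cannot simply be dropped. Modulo $7$, the union of any two of the blocks $\{1,3\}$, $\{2,6\}$, $\{4,5\}$ is a translate of $A=\{0,3,5,6\}$. Hence the uniform law on the pairs $(x,y)$ from different blocks is reversible, with noise uniform on $A$. This noise is not exceptional, since each ratio in (E1) takes the values $0$, $1$ and $\infty$.

\subsection{Mixed Moduli}
Call a law \emph{flat} if it takes only two values, or if it is constant on all but one of the cosets of some non-trivial proper subgroup.

\begin{theorem}\label{thm:mixed}
A set of admissible laws on arbitrary finite abelian groups is identifying if and only if it contains no exceptional law and no resonant pair. If $(n,\nt)$ is resonant and $\nt$ is positive and admissible, then $\nt$ is flat.
\end{theorem}
Thus the positive admissible laws that are neither exceptional nor flat form a single identifying set. It contains almost every law on every group of order at least three, and it places no restriction on the relations between different noise variables.

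Resonance does not require binary variables. Take $n\propto(4,2,1,4,16,1)$ modulo $6$ and $\nt\propto(8,1,1)$ modulo $3$. Neither law is exceptional, and $c\propto(1,1,2)$ with $f=(0,3,2)$ shows that the pair is resonant.

For unordered categories, \citet{PJS} propose \emph{symmetric} noise, that is, $n(0)=\omega\, n(y)$ for all $y\neq0$. We assume $1<\omega<\infty$ and call $\omega$ the \emph{odds}.

\begin{cor}\label{cor:sym}
A set of symmetric laws fails to be identifying if and only if it contains a binary law with some odds $\omega$ and a law, on any alphabet, with odds $\omega^2$.
\end{cor}
So networks with symmetric noise and at least three categories per variable are always identifiable within this class. Example \ref{ex:bin} is the case $\omega=2$.

\section{A Method for Causal Inference}
Let $\cN$ be a compact identifying set of positive admissible laws on finitely many groups. Suppose that the group of each variable is known, that all noise laws lie in $\cN$, and that each variable has at most $k\geq1$ parents. The number of children is not restricted.

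Like \citet{Mooij}, we remove one sink at a time. Let $A$ be the set of remaining variables. A \emph{candidate} consists of $j\in A$, a set $W\subset A\setminus\{j\}$ with $|W|\leq k$, and a function $f$ of $x_W$. Its residual is $M=X_j-f(X_W)$, and its score is
$$
D=\min_{n\in\cN}\|\prob^M-n\|_\infty+\max_{B,h,b}\big|\prob(M=h,X_B=b)-\prob(M=h)\,\prob(X_B=b)\big|.
$$
Here $n$ ranges over laws on the group of $X_j$, and $B$ over subsets of $A\setminus\{j\}$ with at most $L$ elements. The method is as follows.
\begin{enumerate}
\item Start with $A=\{1,\ldots,d\}$.
\item Choose a candidate $(j,W,f)$ with the smallest empirical score.
\item Report $f$ as the function of $X_j$, remove $j$ from $A$, and repeat step 2 until $A$ is empty.
\end{enumerate}

\begin{theorem}\label{thm:learn}
There are constants $L$ and $C$, depending only on $\cN$ and $k$, with the following property. For $d\geq2$ and $0<\alpha<1$, given $C\log(d/\alpha)$ independent samples, the method recovers the graph, and all functions up to additive constants, with probability at least $1-\alpha$. Its running time is polynomial in $d$ and the sample size.
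\end{theorem}
The guarantee is uniform over all functions, including parities and those that cause paths to cancel. It needs no ordering condition on entropies, in contrast to the polynomial time method of \citet{Gao}.

\section{Conclusions and Future Work}
Identifiability of a discrete causal graph can be guaranteed by a condition on the noise alone. The exact condition involves at most two noise laws at a time. For admissible noise with a common modulus $r\geq3$, and for positive noise with odd prime moduli, it is an elementary test of each law separately.

Two questions remain. For laws that are not admissible, Theorem \ref{thm:three} still applies, but we have no explicit list of the reversing pairs. The example modulo $7$ comes from the Fano plane and suggests that such a list involves finite geometry. Also, the exponent $L$ in Theorem \ref{thm:learn} is large and $C$ comes from a compactness argument. A practical version would need a quantitative form of Lemma \ref{lem:sink} below.

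\section*{Appendix}
\subsection*{A~~Proof of Theorem \ref{thm:three}}
\begin{lemma}\label{lem:sink}
Consider an ANM with ordering $1,\ldots,d$ in which $n_j$ is not uniform. Suppose that, for some group structure on the alphabet of $X_j$, every conditional law of $X_j$ given all other variables is a translate of one law $\nt$. Suppose also that $X_j$ is independent of the other variables, or that $(n_i,\nt)$ is not reversing for any non-source $X_i$. Then at every $x$ with $\prob(x)>0$:
\begin{itemize}
\item[(a)] the conditional law of $X_j$ given all other variables is the kernel of $X_j$;
\item[(b)] for $i>j$, the kernel of $X_i$ does not change when $x_j$ varies over the support of the kernel of $X_j$.
\end{itemize}
\end{lemma}
\begin{proof}
For $i\geq j$, a \emph{history at time $i$} is a value of $(X_l)_{l\leq i,\,l\neq j}$ with positive probability. Let $c_i$ be the posterior of $X_j$ given this history, so that $c_j$ is the kernel of $X_j$. Call a history \emph{settled} if its posterior is a translate of $\nt$ and stays the same along all continuations. We claim that every history with a non-uniform posterior is settled.

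This is clear if $X_j$ is independent of the other variables. Otherwise we use backward induction. The claim holds at time $d$. Fix a history at time $i-1$ with non-uniform $c_{i-1}$. Observing $X_i$ is the experiment of Definition \ref{def:rev}, with $c=c_{i-1}$, $n=n_i$, and $f$ equal to $f_i$ as a function of $x_j$. By induction, each resulting posterior is uniform or a translate of $\nt$. Since $f_i$ is constant or $(n_i,\nt)$ is not reversing, $X_i$ and $X_j$ are independent given the history. So all resulting posteriors equal $c_{i-1}$. They are non-uniform, hence their histories are settled, and so is the history we fixed.

As $n_j$ is not uniform, all histories at time $j$ are settled. This gives $c_d=c_j$, which is (a). It also shows that, given any history at time $i-1$, the variable $X_j$ has law $c_j$ and is independent of $X_i$. This is (b).
\end{proof}

\begin{lemma}\label{lem:agree}
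Let two ANMs with noise laws $n_i$ and $\nt_i$ have the same distribution. Assume that no $n_i$ is uniform, and that $(n_i,\nt_j)$ is not reversing whenever $X_i$ is a non-source of the first model and $X_j$ a non-source of the second. Then the models agree.
\end{lemma}
\begin{proof}
We use induction on $d$. Let $X_j$ be last in the second model. Its kernel there is its conditional law given all other variables, so Lemma \ref{lem:sink} applies to the first model. By (a), the two kernels of $X_j$ coincide.

Fix $h\in\supp n_j$, and substitute $f_j(x)+h$ for $x_j$ in all later functions of the first model. By (b), this changes no kernel on the support of $\prob$. The modified model therefore gives the same probabilities on this support, and so defines the same distribution. No function of either model now involves $x_j$. Deleting $X_j$ leaves two ANMs for the remaining variables, with unchanged noise laws, in which sources are still sources. They agree by induction.
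\end{proof}

Lemma \ref{lem:agree} shows that (iii) implies (i), and (i) trivially implies (ii). Now suppose that $(n,\nt)\in\cN\times\cN$ is reversing, with $X,Y$ as in Definition \ref{def:rev}. Neither law is uniform, since $X$ and $Y$ are dependent. Let $E$ be the set of $y$ with uniform posterior, and write the other posteriors as $\nt(\,\cdot-g(y))$. With an independent $\tilde N\sim\nt$, put $Z=-X+\tilde N$ if $Y\in E$ and $Z=g(Y)+\tilde N$ otherwise. This is an $\cN$-model without uniform noise, and
$$
\prob(x,z\mid y)=\begin{cases}\nt(x+z)/|H|,&y\in E,\\ \nt(x-g(y))\,\nt(z-g(y)),&y\notin E.\end{cases}
$$
Exchanging $X$ and $Z$ gives a second $\cN$-model for the same distribution, in which $X$ is last. If the two agreed, the law of $X$ given $(Y,Z)$ would always be $c$. This contradicts the dependence of $X$ and $Y$. Hence (ii) implies (iii). \hfill$\square$

\subsection*{B~~Exceptional Laws}
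Write $\tau_sn=n(\,\cdot-s)$, and let $n^\beta$ be the pointwise power. Call a law $n$ on $G$ \emph{regular} if the functions $\tau_sn^\beta$, $s\in G$, are linearly independent for all but countably many $\beta>0$.

Laws with a unique mode and non-uniform laws on groups of prime order are regular. Indeed, the relevant determinant is analytic in $\beta$, and $(n/\max n)^\beta\to1_A$ as $\beta\to\infty$, where $A$ is the set of modes. The translates of $1_A$ are independent if $|A|=1$. They are also independent if $|G|=p$ is prime and $A\neq G$, because then $\sum_{a\in A}\zeta^a\neq0$ for every $p$-th root of unity $\zeta$.

From now on, $\beta$ is an exponent for which independence holds for all regular laws under consideration. The translates of a regular law are distinct. The unique expansion of the constant $1$ in the functions $\tau_sn^\beta$ has equal coefficients, so it involves all of them.

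For $\emptyset\neq S\subset G$, the \emph{pattern} of $y$ is the vector $(n(y-s))_{s\in S}$. Points with non-zero, proportional patterns form a \emph{class}. We call $S$ \emph{tight} if there are exactly $|S|$ classes. Translates of tight sets are tight.

\begin{lemma}\label{lem:lattice}
If $n$ is regular, there are at least $|S|$ classes, and non-empty intersections of tight sets are tight.
\end{lemma}
\begin{proof}
Let $V(S)$ be the span of the functions $\tau_sn^\beta$, $s\in S$, and let $v$ be their sum. Dividing by $v$ on its support identifies $V(S)$ with an $|S|$-dimensional space of functions on the set of classes. This proves the first claim, and shows that $S$ is tight exactly when this space contains all functions.

The space contains the constants and separates the classes. By the lattice form of the Stone--Weierstrass theorem, such a space on a finite set contains all functions if and only if it is closed under absolute values. So $S$ is tight if and only if $V(S)$ is closed under absolute values. Finally, $V(S)\cap V(S')=V(S\cap S')$ by linear independence.
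\end{proof}

The next lemma is the reason why prime moduli need no assumption on modes. It uses polynomials over $\F_p$ in the spirit of \citet{Lovasz}.

\begin{lemma}\label{lem:modp}
If a positive, non-uniform law $n$ on $\F_p$ has a tight set $S$ with $1<|S|<p$, then $n$ takes $p$ distinct values.
\end{lemma}
\begin{proof}
Put $k=|S|$. Choose a $\mathbb Q$-linear map $\phi:\mathbb R\to\mathbb Q$ such that the numbers $\phi(\log n(y)-\log n(0))$ are integers with greatest common divisor $1$. Reducing them modulo $p$ gives a non-constant function $u:\F_p\to\F_p$. It is a polynomial of some degree $1\leq\delta\leq p-1$. It suffices to show $\delta=1$, since then $u$, and hence $n$, is injective.

For $s,s'\in S$, the difference $u(y-s)-u(y-s')$ is constant on each class. So is $u_w(y)=\sum_{s\in S}w_su(y-s)$ whenever $\sum_s w_s=0$. For $1\leq j\leq k-1$, the Vandermonde matrix provides $w\in\F_p^S$ with $\sum_sw_ss^i=0$ for $0\leq i<j$ and $\sum_sw_ss^j=1$. If $j\leq\delta$, Taylor's formula shows that this $u_w$ has degree exactly $\delta-j$.

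If $2\leq\delta\leq k$, the choice $j=\delta-1$ gives an injective function that is constant on classes. This contradicts $k<p$.

If $\delta>k$, these $k-1$ polynomials and the constant $1$ have distinct degrees, all at most $p-2$. They therefore span all functions that are constant on classes. Every polynomial of degree at most $p-2$ sums to zero over $\F_p$. But the indicator of a class sums to the size of the class, which lies strictly between $0$ and $p$. This is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:tight}
Let $n$ be admissible. Every tight set with at least two elements contains a tight pair or a tight coset of a non-trivial subgroup. If there is a tight set with $1<|S|<|G|$, then $n$ is exceptional.
\end{lemma}
\begin{proof}
The set $G$ is itself a coset, so let $S\neq G$. By Lemma \ref{lem:modp}, $n$ has a unique mode in both cases of admissibility. Translate and rescale $n$ so that $n(0)=1>n(y)$ for $y\neq0$. Replace $S$ by a minimal tight subset with at least two elements.

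The pattern of $s\in S$ has its strict maximum in coordinate $s$. So the points of $S$ represent all classes, and every $y$ has some $\pi(y)\in S$ with
\begin{equation}\label{eq:gate}
n(y-s)=n(y-\pi(y))\;n(\pi(y)-s)\qquad\text{for all }s\in S.
\end{equation}
For a zero pattern, any $\pi(y)$ will do. After taking logarithms, this is the defining identity of a gated set \citep{Dress}.

By Lemma \ref{lem:lattice} and minimality, every $h$ satisfies $S+h=S$ or $|S\cap(S+h)|\leq1$. Let $G_0=\{h:S+h=S\}$.

Suppose $G_0\neq0$. For $s,s'\in S$, the set $S\cap(S+s-s')$ contains $s+G_0$, so $s-s'\in G_0$. Thus $S$ is a coset of $G_0$, and $G_0$ is tight too. Equation \eqref{eq:gate} for $G_0$ gives (E2), with $\sigma=y-\pi(y)$.

Suppose $G_0=0$. Choose distinct $b,c\in S$ maximizing $\lambda=n(b-c)$. We claim that
\begin{equation}\label{eq:pair}
n(a-c)=\lambda\, n(a-b)\qquad\text{for all }a\in S\setminus\{c\}.
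\end{equation}
If $\lambda=0$, both sides vanish. Otherwise put $y=a+b-c$. Then $y\notin S$, for otherwise $S\cap(S+b-c)$ would contain both $y$ and $b$. Hence $n(y-\pi(y))<1$, and \eqref{eq:gate} with $s=a$ gives $n(\pi(y)-a)>\lambda$. By the choice of $\lambda$, this forces $\pi(y)=a$. Now \eqref{eq:gate} with $s=b$ is \eqref{eq:pair}.

By \eqref{eq:gate} and \eqref{eq:pair}, every pattern on $\{b,c\}$ is a multiple of the pattern of $b$ or of $c$. So $\{b,c\}$ is tight, which gives (E1).
\end{proof}

\begin{lemma}\label{lem:converse}
If $n$ is admissible and exceptional, there are dependent, non-uniform variables that satisfy an ANM with noise law $n$ in both directions. In particular, $(n,n)$ is reversing.
\end{lemma}
\begin{proof}
In case (E1), the set $\{0,h\}$ has exactly two classes. So $n(y-ih)=v(y)K(i,t(y))$ for $i\in\{0,1\}$, where $t(y)\in\{0,1\}$ labels the class, $v\geq0$, and $K$ is an invertible non-negative $2\times2$ matrix. After exchanging the labels if necessary, $w_0=K(1,0)$ and $w_1=K(0,1)$ are positive. Put
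$$
\prob(x,y)\propto w_{t(x)}\,v(x)\,n(y-t(x)h)=v(x)\,v(y)\,w_{t(x)}K(t(x),t(y)).
$$
In case (E2), write $n(y)=v(y)\,n_0(t(y))$, where $v$ is constant on cosets and $t(y)=y-\sigma$ on the coset of $\sigma$. Put
$$
\prob(x,y)\propto v(x)\,n(y+t(x))=v(x)\,v(y)\,n_0(t(x)+t(y)).
$$
In both cases $\prob$ is symmetric and has the form $c(x)\,n(y-f(x))$, where $f(\supp c)$ is a proper subset of $G$ with at least two elements. So the variables are dependent. If $c$ were uniform, symmetry would give $n(y-f(x))=n(x-f(y))$. Then $\sum_x\tau_{f(x)}n^\beta$ would be a positive constant although it omits some translates, which is impossible.
\end{proof}

\subsection*{C~~Reversing Pairs}
Let $R(x,y)=c(x)\,n(y-f(x))$ be a dependent distribution on $H\times G$ whose posteriors are translates of $\nt$ or uniform. Put $T=f(\supp c)$, so that $|T|\geq2$. Let $S$ be the set of $s\in H$ for which $\tau_s\nt$ occurs as a posterior.

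\begin{lemma}\label{lem:rank}
Let $n$ and $\nt$ be regular.
\begin{itemize}
\item[(i)] If no posterior is uniform, then $|S|=|T|$, the set $T$ is tight for $n$, and $S$ is tight for $\nt$. If also $T=G$, $S=H$ and $\supp n-\supp n=G$, both marginals are uniform.
\item[(ii)] If some posterior is uniform, then either $S\neq H$ and $T$ is tight with $|T|=|S|+1$, or $S=H$ and $f$ is injective.
\end{itemize}
\end{lemma}
\begin{proof}
The non-zero functions $R^\beta(x,\cdot)$ are multiples of the $\tau_tn^\beta$, $t\in T$. So the matrix $R^\beta$ has rank $|T|$. The classes of $T$ correspond to the distinct posteriors. Their $\beta$-th powers are linearly independent, unless $S=H$ and the uniform law occurs as well. In that case the rank is $|H|$, so $f$ is injective. In all other cases there are $|T|$ distinct posteriors, so $T$ is tight. If none is uniform, the same argument applies with the variables exchanged.

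If $T=G$ and $S=H$ in (i), then $|G|=|H|$, and both $f$ and the backward function are bijections. Each marginal is a permutation of the other, convolved with a law. Convolution does not increase the Euclidean norm, so both norms are equal. By strict convexity, all translates of the law of $f(X)$ by elements of $\supp n$ coincide. Hence this law is uniform, and so are both marginals.
\end{proof}

\begin{lemma}\label{lem:flat}
If $(n,\nt)$ is resonant and $\nt$ is positive and admissible, then $\nt$ is flat.
\end{lemma}
\begin{proof}
Let $E\neq\emptyset$ be the set of $y$ with uniform posterior. Then $c(x)\sum_{y\in E}n(y-f(x))$ is a positive constant. Since $c$ is not uniform, $E$ is not invariant under all differences of values of $f$. So there are $w\in G$ and $e,e'\in H$ with $w-f(e)\in E$ and $w-f(e')\notin E$. Consider the symmetric matrix
$$
Q(a,b)=c(a)\,c(b)\,n\big(w-f(a)-f(b)\big),\qquad a,b\in H.
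$$
Row $e$, and hence column $e$, is a positive constant. Each row is thus non-zero and a multiple of a posterior, and proportional rows are equal. Row $e'$ is not constant. Let $U\neq\emptyset$ be the set of shifts of $\nt$ that occur in the rows. There are $|U|+1$ distinct rows, and as many distinct columns. Therefore
\begin{equation}\label{eq:star}
y\mapsto(\nt(y-s))_{s\in U}\quad\text{takes exactly }|U|+1\text{ values.}
\end{equation}
Put $r=|H|$ and note that $|U|\leq r-1$.

\emph{Case 1: $U=H\setminus\{z\}$.} Let $\mu$ be $\log\nt$ minus its mean. There is a bijection $g:H\setminus\{e\}\to U$ such that
$$
\log\frac{Q(a,b)}{Q(e,e)}=\mu(b-g(a))-\mu(e-g(a))\qquad(a\neq e).
$$
For $b\neq e$, the sums of this matrix over row $b$ and over column $b$ are equal. This reads
$$
r\,\mu(e-g(b))=\mu(b-z)-\mu(e-z).
$$
Both $e-g(b)$ and $b-z$ run through $H\setminus\{e-z\}$. So on this set, $\max\mu-\min\mu$ equals $r$ times itself and vanishes. Hence $\nt$ takes two values.

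\emph{Case 2: $|U|\leq r-2$.} Replace $U$ by a smallest non-empty set satisfying \eqref{eq:star}, and put $Z=H\setminus U$. For a proper subset $U'$ of $H$, the span of $1$ and the $\tau_s\nt^\beta$, $s\in U'$, has dimension $|U'|+1$. So $U'$ satisfies \eqref{eq:star} exactly when this span is closed under multiplication.

Let $h\in(U-U)\cap(Z-Z)$. Then $U\cap(U+h)\neq\emptyset$ and $U\cup(U+h)\neq H$. By linear independence, the span for $U\cap(U+h)$ is the intersection of the spans for $U$ and $U+h$. So $U\cap(U+h)$ satisfies \eqref{eq:star}, and minimality gives $U+h=U$.

Let $H_0=\{h:U+h=U\}$, and let $\bar U,\bar Z$ be the images of $U,Z$ in $H/H_0$. We have shown that the differences $\bar z-\bar u$ are distinct. They are also non-zero, so $|\bar U||\bar Z|\leq|\bar U|+|\bar Z|-1$. Hence one of the two sets is a singleton, equality holds, and every non-zero coset is such a difference.

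If $H_0=0$, then $|U|=1$ because $|Z|\geq2$, and $\nt$ takes two values. Otherwise $r$ is not prime, so $\nt$ has a unique mode, which we may place at $0$. Each $y\in U$ then has its own value in \eqref{eq:star}, and the one remaining value is shared by all of $Z$. Thus $\nt$ is constant on each coset $\bar z-\bar u$, that is, on every coset other than $H_0$.
\end{proof}

\begin{lemma}\label{lem:none}
Let $n$ on $G$ be admissible and not exceptional, and let $\nt$ on $H$ be regular. Then $(n,\nt)$ is not reversing in any of the following cases:
\begin{itemize}
\item[(a)] $|G|=|H|\geq3$;
\item[(b)] $|G|$ and $|H|$ are odd primes and both laws are positive;
\item[(c)] $\nt$ is admissible and not exceptional, and the pair is not resonant.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $R$ is as above with non-uniform $c$. By Lemma \ref{lem:tight}, if $T$ is tight then $T=G$. Also $\supp n-\supp n=G$. Otherwise (E1) would hold with the values $0$ and $\infty$, or $|G|=2$ and $n$ would be a point mass.

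\emph{No posterior is uniform.} Then $T=G$, and by Lemma \ref{lem:rank}(i) it suffices to show $S=H$. In case (a) this follows from $|S|=|T|$, and in case (c) from Lemma \ref{lem:tight}. In case (b), if $S\neq H$, then $S$ contains a tight pair by Lemma \ref{lem:tight}. The posteriors at two points $y\neq y'$ then have a two-valued ratio. So $n(y-t)/n(y'-t)$ takes two values as $t$ runs through $T=G$, and $n$ is exceptional, a contradiction.

\emph{The posterior at $y_0$ is uniform, case (a).} Put $r=|G|$. There are at most $r$ posteriors, so $S\neq H$. By Lemma \ref{lem:rank}(ii), $f$ is a bijection and $S=H\setminus\{z\}$ for some $z$. Each of the $r$ posteriors occurs for exactly one $y$. Since $c(x)\,n(y_0-f(x))$ is a positive constant, $c$, $n$ and $\nt$ are positive. Let $\gamma,\nu,\mu$ be their logarithms, centered to have sum zero. Then
$$
\gamma(x)+\nu(y_0-f(x))=0,\qquad \gamma(x)+\nu(y-f(x))=\mu(x-g(y))\quad(y\neq y_0),
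$$
where $g$ is a bijection from $G\setminus\{y_0\}$ to $S$. In the Euclidean norm, these equations give $\|\gamma\|=\|\nu\|$ and $\|\mu\|\leq2\|\nu\|$. Summing them over $y$ gives $r\gamma(x)=-\mu(x-z)$, so $\|\mu\|=r\|\nu\|$. As $r\geq3$, we get $\nu=0$, but $n$ is not uniform.

\emph{The posterior at $y_0$ is uniform, case (b).} By Lemma \ref{lem:flat}, $\nt$ takes two values. If $S\neq H$, then $T=G$, and dividing a non-uniform posterior by the uniform one shows as before that $n$ satisfies (E1). So $S=H$ and $f$ is injective.

Let $p=|G|$, $\nu=\log n$ and $w=\log(\max\nt/\min\nt)$. Choose $a,b$ with $\delta=\log(c(a)/c(b))\neq0$, and put $h=f(b)-f(a)\neq0$. Comparing the values of each posterior at $a$ and $b$ gives
$$
\nu(y+h)-\nu(y)+\delta\in\{-w,0,w\}\qquad\text{for all }y,
$$
and the value $0$ occurs. Summing over $y$ yields $\delta=wj/p$ for an integer $j$ with $0<|j|<p$. For $0<l<p$, it follows that $\nu(y+lh)-\nu(y)$ lies in $w(\Z-lj/p)$ and so is not zero. Thus $n$ is injective.

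Choose $x$ maximizing $c$, and $y$ such that $y-f(x)$ maximizes $n$. Since $f$ and $n$ are injective, the posterior at $y$ has a strict maximum at $x$. So $\nt$ takes its larger value only once. The same argument with minima shows that it takes its smaller value only once. Hence $|H|=2$, a contradiction.
\end{proof}

\subsection*{D~~Proofs of Theorems \ref{thm:prime}, \ref{thm:common}, \ref{thm:mixed} and the Corollaries}
In all three theorems, Lemma \ref{lem:converse} shows that exceptional laws must be excluded.

\paragraph{Theorem \ref{thm:prime}.}
For prime order, \eqref{eq:three} says that $n_i$ is not exceptional. The joint distribution is positive, so each noise law of a competing model is positive. Such a law is uniform, and then belongs to no reversing pair, or it is admissible. Apply Lemmas \ref{lem:none}(b) and \ref{lem:agree}. \hfill$\square$

\paragraph{Theorem \ref{thm:common}.}
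The first statement follows from Lemma \ref{lem:none}(a) and Theorem \ref{thm:three}. In any ANM, the map from the noise values to $x$ is a bijection. So the joint distribution has a unique mode if and only if all noise laws do. Under the hypothesis of the second statement, the noise laws of any competing model are therefore regular. Apply Lemmas \ref{lem:none}(a) and \ref{lem:agree}. \hfill$\square$

\paragraph{Theorem \ref{thm:mixed}.}
Combine Theorem \ref{thm:three} with Lemmas \ref{lem:none}(c) and \ref{lem:flat}. \hfill$\square$

\paragraph{Corollary \ref{cor:curves}.}
There are finitely many choices of the forward and backward functions $f,g$, so we fix them. Both are non-constant. By Lemma \ref{lem:rank}(i) they are not both onto; say $f$ is not. The logarithms of the distributions in question lie in the linear space $\Lambda$ of functions that can be written both as $a(x)+\nu(y-f(x))$ and as $b(y)+\mu(x-g(y))$.

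If $\nu$ is constant, then $\mu$ differs from a non-trivial translate of itself by a constant, which must be zero. Since $p$ is prime, $\mu$ is then constant, and so is the element of $\Lambda$. Thus, modulo constants, $\nu$ determines the element of $\Lambda$.

If $\nu$ is not constant, Lemmas \ref{lem:rank}(i) and \ref{lem:tight} show that the law proportional to $e^\nu$ satisfies (E1). So $\nu(y+h)-\nu(y)$ is a multiple of $1_C(y)-|C|/q$ for some $h\neq0$ and some set $C$. Modulo constants, $\nu$ therefore lies on one of finitely many lines. A real linear space covered by finitely many lines has dimension at most one. \hfill$\square$

\paragraph{Corollary \ref{cor:sym}.}
Symmetric laws are admissible. They are not exceptional: for order at least three, each ratio in (E1) takes the values $\omega,1,1/\omega$, and in (E2) exactly one coset carries a non-constant restriction. By Theorem \ref{thm:mixed}, it remains to find the resonant pairs.

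Let $n$ have odds $\omega$, and put $B_y=f^{-1}(y)$. If the posterior at $y_0$ is uniform, then $c\propto\omega^{-1_{B_{y_0}}}$, so $\emptyset\neq B_{y_0}\neq H$. Let $y_1$ be another value of $f$. Its posterior is proportional to $\omega^{1_{B_{y_1}}-1_{B_{y_0}}}$ and must be two-valued. Hence $B_{y_0}\cup B_{y_1}=H$, and $\nt$ has odds $\omega^2$. A third element of $G$ would have posterior $c$, whose two values have ratio $\omega$. This is impossible, so $|G|=2$.

Conversely, let $|G|=2$, $f=1_{\{0\}}$, and let $c$ be symmetric with odds $\omega$. Then the posterior at $0$ is uniform, and the posterior at $1$ is symmetric with odds $\omega^2$. \hfill$\square$

\subsection*{E~~Proof of Theorem \ref{thm:learn}}
Let $\eta>0$ be the smallest value of any law in $\cN$, and let $r$ be the largest group order. Conditioning along the causal order shows that any assignment of $l$ variables has probability at least $\eta^l$. In particular, every value of a residual has probability at least $2\theta$, where $\theta=\eta^{k+1}/2$.

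Let $\kappa$ be the minimum of the mutual information $I(X;g(X)+N)$, where $X$ lives on one of the alphabets with all probabilities at least $\theta$, $g$ is non-constant, and $N$ is independent of $X$ with law in $\cN$. Admissible laws have distinct translates, so $\kappa>0$ by compactness. Choose an integer $J$ with $J\eta^k\kappa>\log r$, and put $L=k(J+2)$.

Let $A$ contain the parents of each of its elements, and consider a candidate $(j,W,f)$.

\emph{Step 1: if $D\leq\theta\eta^L$, then $j$ has fewer than $J$ children in $A$.} We use an entropy bound, as \citet{Bresler} does for Ising models. Let $i_1,i_2,\ldots$ be the children in causal order. Let $B_t$ consist of the parents of $j$, the children $i_1,\ldots,i_t$, and their parents other than $j$. For $t\leq J$ we have $|B_t\cup W|\leq L$. Given $X_{B_t\cup W}$, each value of $M$, and hence of $X_j$, thus has probability at least $2\theta-D\eta^{-L}\geq\theta$. By averaging, the same holds given $X_{B_t}$.

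The posterior of $X_j$ given all other variables of $A$ that precede $i_{t+1}$ depends only on $X_{B_t}$, so it obeys this bound too. With probability at least $\eta^k$, the other parents of $i_{t+1}$ make its function non-constant in $x_j$. So $X_{i_{t+1}}$ contributes at least $\eta^k\kappa$ to the chain rule for $I(X_j;X_{A\setminus\{j\}})$. This information is at most $\log r$, so there cannot be $J$ children.

\emph{Step 2: there is $\gamma>0$, depending only on $\cN$ and $k$, such that $D<\gamma$ implies that $j$ has no children in $A$ and $f-f_j$ is constant.} Otherwise there is a sequence of models and candidates that violate the conclusion and have $D\to0$. Let $B$ consist of $W$, the parents of $j$, its children in $A$, and their other parents. By Step 1, eventually $|B|\leq L$.

Pass to a subsequence along which, up to renaming, the set $B$, the groups, the function $f$ and the functions of $j$ and its children are fixed. We may also assume that the noise laws of $j$ and its children converge in $\cN$, and that $\prob^M$ converges to some $\nt\in\cN$. The conditional law of $M$ given $X_B$ is within $D\eta^{-L}$ of $\prob^M$. So the limits satisfy, for all $x_B$ and as functions of $x_j$,
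$$
n_j(x_j-f_j(x))\prod_{i\text{ child of }j\text{ in }A}n_i(x_i-f_i(x))\;\propto\;\nt(x_j-f(x_W)).
$$
Form an ANM on $B\cup\{j\}$ in which $j$ and its children have these functions and limiting noise laws, and all other variables are sources with positive laws. By Theorem \ref{thm:three}, Lemma \ref{lem:sink} applies to it. Since all laws involved are positive and those in $\cN$ have distinct translates, $j$ has no children and $f-f_j$ is constant. This is a contradiction.

\emph{Step 3: estimation.} There are $O(d^{L+k+1})$ events that involve at most $L+k+1$ variables. By Hoeffding's inequality and a union bound, $C\log(d/\alpha)$ samples estimate all their probabilities within $\gamma/20$, with probability at least $1-\alpha$. In the score we may replace $\cN$ by a finite $\gamma/20$-net. All empirical scores are then within $\gamma/4$ of the true ones.

A sink of $A$ with its true function has score zero. So the chosen candidate has true score at most $\gamma/2$, and by Step 2 it is a sink with the correct function up to a constant. After its removal, $A$ still contains the parents of its elements, and we continue by induction. Each of the $d$ rounds examines $O(d^{L+k+1})$ events. \hfill$\square$

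\end{document}
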